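# Universal Target Maps for Convex Conic Programming and a Characterization of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming, the componentwise product of the primal and dual variables is a global coordinate system on the strictly feasible domain. Hauser showed that such coordinates exist over a symmetric cone whenever one has a *regular square-root field*. We give a closed formula for a real-analytic square-root field, on any symmetric cone, that is regular for all strictly feasible instances at once. We also prove a converse. Every regular convex cone that is not symmetric has a strictly feasible instance for which no congruent field is regular, where a congruent field is a field of cone automorphisms carrying a base point to the primal variable. The obstruction disappears if linear scalings are given up. Every logarithmically homogeneous self-concordant barrier on a regular convex cone yields an explicit target map that is independent of the problem data and is a diffeomorphism on every strictly feasible domain. A primal short-step method follows the weighted paths of this map within the iteration bound familiar from linear programming.

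**Key words.** symmetric cones, homogeneous cones, square-root fields, target maps, weighted analytic centers, interior-point methods, conic programming.

**AMS subject classification.** Primary: 90C25, 90C51. Secondary: 90C22, 17C20, 52A20.

## 1 Introduction

Let $E$ be a real vector space of dimension $n$ with dual $E^\sharp$. Let $K\subset E$ be a *regular* cone, that is, a closed, convex, pointed cone with non-empty interior $K^\circ$, and let $K^\sharp$ be its dual. A subspace $L\subset E$ and points $x_0\in K^\circ$, $s_0\in K^{\sharp\circ}$ define the strictly feasible pair of conic programs

$$\text{(P)}\ \ \inf\{\langle x;s_0\rangle : x\in (L+x_0)\cap K\},\qquad \text{(D)}\ \ \inf\{\langle x_0;s\rangle : s\in (L^\perp+s_0)\cap K^\sharp\}. \tag{1.1}$$

We call (1.1) an *instance* and write $\mathcal F^\circ(PD)$ for its set of strictly feasible pairs $(x,s)$.

When $K=\mathbb R^n_+$, the *target map* $\gamma(x,s)=(x_1s_1,\dots,x_ns_n)$ is a diffeomorphism from $\mathcal F^\circ(PD)$ onto the open orthant, whatever the instance. It makes the duality gap a linear function and the central path a ray. Thus each positive vector $v$ has a unique *weighted analytic center* $\gamma^{-1}(v)$, each strictly feasible pair lies on exactly one weighted path, and the Newton direction towards any target is defined everywhere. These facts underlie the target-following framework of Kojima-Megiddo-Noma-Yoshise [12] and Jansen-Roos-Terlaky-Vial [11].

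Several extensions to other cones have been proposed. For semidefinite programming, Monteiro-Pang [15] use the symmetrized product $(xs+sx)/2$. It parameterizes the pairs at which it is positive definite, and it remains in use [14]. Monteiro-Zanjácomo [16] study other maps on restricted domains. Sturm-Zhang [19] prescribe the eigenvalues of $xs$, which do not determine the pair. E.-Nagy, Nesterov and Rigó [4] attach one weight to each factor of a product of symmetric cones.

The work closest to ours is due to Chua and to Hauser. Chua [1, 2, 3] defines weighted centers through triangular factorizations adapted to a flag and builds polynomial target-following algorithms on them. In [3] he extends the definition to general cones, using barriers for chains of faces. The flag degenerates where weights coalesce, in particular on the central path, so this approach does not directly give a differentiable coordinate system. Hauser [6, 7] derives differentiable target maps on symmetric cones from *square-root fields*. Their Newton directions agree with the Nesterov-Todd direction on the central path. He proves that the target map is a diffeomorphism if the field is *regular* for the instance, meaning that it is congruent and that the Jacobian of the target map is nowhere singular ([7], Theorem 5.3). Regularity is a hypothesis in [7]. In [8] he studies a transformation built from the Nesterov-Todd flow of a given instance.

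This leaves three questions, which we answer in turn.

First, can one square-root field be regular for every instance? Section 3 shows that it can, on every symmetric cone (Theorem 3.3). For semidefinite programming the target map is

$$\gamma(x,s)=q\,u\,q^T,\qquad u=x^{1/2}s\,x^{1/2},\qquad q=\text{the orthogonal polar factor of } x^{1/2}u^{\tau/2}. \tag{1.2}$$

The essential point is that the exponent $\tau$ grows with the condition numbers of $x$ and $u$.

Second, how far does the method reach? Congruent fields make sense on every homogeneous cone. Section 4 shows that the symmetric cones are the only ones on which every instance has a regular congruent field, even if the field may depend on the instance (Theorem 4.2).

Third, do global target coordinates exist on other cones at all? Section 5 constructs them on every regular cone, from any logarithmically homogeneous self-concordant barrier (Theorem 5.3). Evaluating this map requires the barrier, its conjugate, and the root of one scalar equation.

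Our quantitative statements concern weighted paths. We bound their speed in Section 3 and the number of primal Newton steps needed to follow them in Section 5. We claim no iteration bound for Newton's method applied to $\gamma$ itself, and our maps do not treat $x$ and $s$ symmetrically.

As to notation, a superscript $*$ denotes an adjoint, and $\preceq$ denotes the order defined by $K$ or by $K^\sharp$. The group of linear automorphisms of $K$ is $\operatorname{Aut}(K)$.

## 2 Prerequisite results and additional notation

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, with conjugate $F_\sharp(s)=\max_x\{-\langle x;s\rangle-F(x)\}$. For interior points we abbreviate $\tilde x:=-F'(x)$ and $\tilde s:=-F_\sharp'(s)$. The norm defined by $F''(x)$ on $E$ and its dual norm on $E^\sharp$ are both written $\|\cdot\|_x$. Likewise $\|\cdot\|_s$ is defined by $F_\sharp''(s)$.

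**Proposition 2.1 (Nesterov-Nemirovskii [17]).** *The functional $F_\sharp$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $K^\sharp$, and $\nu\ge1$. The maps $x\mapsto\tilde x$ and $s\mapsto\tilde s$ are mutually inverse, $\langle x;\tilde x\rangle=\nu$, and $F_\sharp''(\tilde x)=F''(x)^{-1}$. The closed unit $\|\cdot\|_x$-balls about $x$ and $\tilde x$ lie in $K$ and $K^\sharp$ respectively.* □

The last statement implies that for $x\in K^\circ$, $y\in K$ and $c\in K^\sharp$,

$$\|y\|_x\le\langle y;\tilde x\rangle,\qquad \|c\|_x\le\langle x;c\rangle,\qquad y\preceq\langle y;\tilde x\rangle\,x,\qquad c\preceq\langle x;c\rangle\,\tilde x. \tag{2.1}$$

Fix a base point $e\in K^\circ$ and put

$$\kappa(x):=\langle x;\tilde e\rangle\langle e;\tilde x\rangle,\qquad \lambda(x,s):=\max\{\mu: s\succeq\mu\tilde x\},\qquad \lambda(v):=\lambda(e,v).$$

In linear programming $\lambda(x,s)=\min_i x_is_i$. Applying (2.1) to the derivative of each factor of $\kappa$ gives

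$$|(\ln\kappa)'(x)[d]|\le 2\|d\|_x. \tag{2.2}$$

**Definition 2.2.** A $\mathcal C^1$ map $\gamma:K^\circ\times K^{\sharp\circ}\to K^{\sharp\circ}$ is a *universal target map* if

i) $\gamma(\alpha x,\beta s)=\alpha\beta\,\gamma(x,s)$ for $\alpha,\beta>0$, and $\langle e;\gamma(x,s)\rangle=\langle x;s\rangle$,

ii) $\gamma(x,s)=\mu\tilde e$ if and only if $s=\mu\tilde x$,

iii) for every $(x_0,s_0)\in K^\circ\times K^{\sharp\circ}$ and every $n$-dimensional subspace $Z\subset E\times E^\sharp$ on which $\langle d_x;d_s\rangle\ge0$, the map $\gamma$ is a diffeomorphism from $((x_0,s_0)+Z)\cap(K^\circ\times K^{\sharp\circ})$ onto $K^{\sharp\circ}$.

The choice $Z=L\times L^\perp$ gives $\mathcal F^\circ(PD)$, and other choices give monotone linear complementarity problems. The preimage of $v$ in $\mathcal F^\circ(PD)$ is the *weighted analytic center* of $v$. The preimage of a ray is a *weighted path*.

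The following criterion removes the instance from the problem. Its topological part is the argument behind Theorem 5.3 of [7].

**Lemma 2.3.** *Let $\gamma:K^\circ\times K^{\sharp\circ}\to K^{\sharp\circ}$ be of class $\mathcal C^1$, with $\langle e;\gamma(x,s)\rangle=\langle x;s\rangle$ and $\lambda(x,s)\ge\frac12\lambda(\gamma(x,s))$. Suppose that each $\gamma(x,\cdot)$ is a bijection of $K^{\sharp\circ}$, that the inverse $\sigma(x,v)$ is $\mathcal C^1$ in $(x,v)$, and that*

$$\langle d;\partial_x\sigma(x,v)d\rangle<0\qquad\text{for all } d\ne0. \tag{2.3}$$

*Then $\gamma$ has property iii) of Definition 2.2.*

*Proof.* Suppose $\gamma'$ annihilates $(d_x,d_s)\in Z$. Differentiating $\sigma(x,\gamma(x,s))=s$ gives $d_s=\partial_x\sigma\,d_x$. By (2.3) we get $d_x=0$, and then $d_s=0$. Hence the restriction of $\gamma$ is a local diffeomorphism.

Now let $\gamma(x,s)$ range over a compact subset of $K^{\sharp\circ}$. From $\langle x-x_0;s-s_0\rangle\ge0$ we obtain

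$$\langle x;s_0\rangle+\langle x_0;s\rangle\le\langle e;\gamma(x,s)\rangle+\langle x_0;s_0\rangle,$$

so $x$ and $s$ are bounded. Moreover $s\succeq\beta\tilde x$ for a fixed $\beta>0$, so $\langle e;\tilde x\rangle$ is bounded. By (2.1), $x\succeq e/\langle e;\tilde x\rangle$ and $s\succeq\beta\tilde e/\langle x;\tilde e\rangle$. Thus $(x,s)$ stays in a compact subset of $K^\circ\times K^{\sharp\circ}$.

The restriction of $\gamma$ is therefore a proper local diffeomorphism, and hence a covering map. Its domain and codomain are convex, so it is a diffeomorphism. □

A regular cone is *homogeneous* if $\operatorname{Aut}(K)$ is transitive on $K^\circ$. It is *symmetric* if it is also self-dual for some inner product. The symmetric cones are those that carry self-scaled barriers. For such a barrier, each interior pair $(x,s)$ has a unique scaling point $w$ with $F''(w)x=s$. This point also satisfies $F''(w)\tilde s=\tilde x$ and $F''(w)F_\sharp''(s)F''(w)=F''(x)$; see Nesterov-Todd [18].

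**Definition 2.4 (Hauser [6, 7]).** Let $F$ be self-scaled, and let $e_V$ be a vector in an $n$-dimensional Euclidean space $V$. A *square-root field* is a pair of differentiable operator fields $X(x,s):E^\sharp\to V$ and $S(x,s):E\to V$ with

$$X^*X=F''(x)^{-1},\qquad X\tilde x=e_V,\qquad S=XF''(w).$$

The dual identities $S^*S=F_\sharp''(s)^{-1}$ and $S\tilde s=e_V$ follow. The associated target map is $\gamma=Xs=Sx$. The field is *homogeneous* if $X(\alpha x,\beta s)=\alpha X(x,s)$, and *congruent* if the cone $X(x,s)K^\sharp$ is constant. It is *regular* for an instance if it is congruent and the derivative of $\gamma|_{\mathcal F^\circ(PD)}$ is nowhere singular.

We shall use the Jordan algebra of a symmetric cone; see Faraut-Korányi [5], Chapters II–IV. By Hauser-Güler [9], every self-scaled barrier has the form $\text{const}-\sum_j\nu_j\ln\det x_j$, where the $x_j$ are the components of $x$ in the simple ideals and $\nu_j\ge1$. We take $e$ to be the unit and identify $E^\sharp$ with $E$ through $\langle x;y\rangle=\sum_j\nu_j\operatorname{tr}(x_j\circ y_j)$. Then $\tilde x=x^{-1}$ and $F''(x)=P(x)^{-1}$, where $P$ is the quadratic representation. Put $L_yz:=y\circ z$ and

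$$T(y):=\exp L_y=P(\exp(y/2)).$$

**Proposition 2.5.** *Let $K$ be symmetric, let $G$ be the identity component of $\operatorname{Aut}(K)$, and let $H\subset G$ be the stabilizer of $e$.*

*i) Each $y$ has a spectral decomposition $\sum_i y_ic_i$ in a Jordan frame. The frame gives an orthogonal Peirce decomposition $E=\bigoplus_{i\le j}E_{ij}$, and $L_y$ acts on $E_{ij}$ as $(y_i+y_j)/2$. Moreover $\langle c_i;e\rangle=\|c_i\|^2\ge1$, so that $\|L_y\|=\max_i|y_i|\le\|y\|$.*

*ii) The elements of $H$ are orthogonal Jordan automorphisms. The polar decomposition of $g\in G$ has its orthogonal factor in $H$ and its positive factor of the form $T(y)$.*

*iii) For $g\in G$ and $x\in K^\circ$ we have $P(gx)=gP(x)g^*$ and $(gx)^{-1}=g^{-*}x^{-1}$.*

*iv) Each element of the Lie algebra of $G$ has the form $L_h+\omega$, where $\omega$ is a skew-adjoint derivation.* □

## 3 A square-root field that is regular for every instance

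In this section $K$ is symmetric and $F$ is self-scaled. Here $\kappa(x)=\langle e;x\rangle\langle e;x^{-1}\rangle$. This quantity is invariant under $H$, and it is at least the ratio of the extreme eigenvalues of $x$.

**Definition 3.1.** For $x,u\in K^\circ$ let

$$\tau(x,u):=200\sqrt{n\,\kappa(x)}\;\kappa(u).$$

Given $(x,s)$, put $u:=P(x^{1/2})s$, and let $\Omega(x,s)\in H$ be the orthogonal polar factor of $P(x^{1/2})\,T(\tau(x,u)\ln u)$. Define

$$X(x,s):=\Omega(x,s)P(x^{1/2}),\qquad S(x,s):=X(x,s)F''(w),\qquad \gamma(x,s):=X(x,s)s.$$

**Example 3.2.** For the orthant, $H$ is trivial and $\gamma$ is the classical target map. For positive semidefinite matrices we obtain (1.2). The constant exponents $\tau=0,-\frac12,-1$ in (1.2) would give, respectively, $x^{1/2}sx^{1/2}$, the square of the Nesterov-Todd scaled point $w^{-1/2}xw^{-1/2}$, and $s^{1/2}xs^{1/2}$. □

**Theorem 3.3.** *Let $F$ be a self-scaled barrier for a symmetric cone $K$. Then*

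*i) $(X,S)$ is a real-analytic, homogeneous, congruent square-root field for $F$, and $\gamma(x,s)$ has the same eigenvalues as $P(x^{1/2})s$,*

*ii) $\gamma$ is a universal target map, and in particular $(X,S)$ is regular for every instance (1.1),*

*iii) for every instance and every $v\in K^\circ$, the weighted path $(x(t),s(t))$ defined by $\gamma(x(t),s(t))=\exp(t)\,v$ satisfies*

$$\|\dot x\|_x^2+\|\dot s\|_s^2\le 2\,\langle e;v\rangle/\lambda(v).$$

In linear programming, iii) holds with $1$ in place of $2$. The proof begins with a description of the fibres of $\gamma$.

**Lemma 3.4.** *Given $x,v\in K^\circ$, put $b:=-\tau(x,v)\ln v$. There is a unique $g=g(x,v)\in G$ such that $ge=x$ and $T(b)g$ is self-adjoint and positive definite. It is analytic in $(x,v)$, and $\sigma(x,v):=g^{-*}v$ is the inverse of $\gamma(x,\cdot)$.*

*Proof.* Write $R=P(x^{1/2})$. The elements of $G$ with $ge=x$ are the $R\Omega^{-1}$ with $\Omega\in H$. The positivity condition says that $\Omega$ is the orthogonal polar factor of $T(b)R$. This gives existence, uniqueness and analyticity.

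Now let $\Omega\in H$ be arbitrary and let $v=\Omega u$. Then $\tau(x,v)=\tau(x,u)=:\tau$. With $U=T(\tau\ln u)$ we have $T(b)=\Omega U^{-1}\Omega^{-1}$, and so

$$T(b)R\Omega^{-1}=(\Omega U^{-1})\,(\Omega^{-1}RU)\,(\Omega U^{-1})^*.$$

Hence $\Omega$ is the polar factor of $T(b)R$ exactly when it is the polar factor of $RU$. Since $(R\Omega^{-1})^{-*}v=R^{-1}u$, this says that $s=\sigma(x,v)$ exactly when $v=\gamma(x,s)$. □

The next lemma is the main estimate. It shows that in the scaling given by $g$, the derivative of $\sigma$ is close to a negative definite diagonal operator, as it is in linear programming.

**Lemma 3.5.** *Let $x,v\in K^\circ$, $g=g(x,v)$, $\lambda=\lambda(v)$ and $M:=-g^*\,\partial_x\sigma(x,v)\,g$. There exist an element $\hat v=\sum_i\hat\lambda_ic_i$ and an operator $\hat M$ such that*

$$\|v-\hat v\|\le\lambda/50,\qquad \|M-\hat M\|\le\lambda/10,$$

*and such that $\hat M$ acts on each Peirce space $E_{ij}$ of the frame $(c_i)$ as a scalar $m_{ij}$ with*

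$$\tfrac12(\hat\lambda_i+\hat\lambda_j)\le m_{ij}\le\max(\hat\lambda_i,\hat\lambda_j).$$

*Proof.* Since $g(\alpha x,v)=\alpha g(x,v)$, rescaling $x$ does not change $M$. We may therefore assume that, at the point under consideration,

$$\langle e;x\rangle=\langle e;x^{-1}\rangle=k^2,\qquad k:=\kappa(x)^{1/4}\ge1.$$

Let $\Lambda$ be the largest eigenvalue of $v$, and let $\tau=\tau(x,v)$. Then

$$\sqrt n\,k^2\Lambda/\tau\le\lambda/200. \tag{3.1}$$

Write $T(b)g=T(a)$, take spectral decompositions $a=\sum_i a_ic_i$ and $b=\sum_l b_lf_l$, and define

$$\hat v:=\exp(-a/\tau),\qquad \hat\lambda_i:=\exp(-a_i/\tau).$$

Note that $v=\exp(-b/\tau)$. For $y\in E$, we write $y_{ij}$ for its Peirce components in the frame $(c_i)$.

*Step 1: comparison of $a$ and $b$.* Put $\pi_{il}=\langle c_i;f_l\rangle\ge0$ and $\Delta_{il}=a_i-b_l$. We have $x=ge=T(-b)\exp a$ and $x^{-1}=g^{-*}e=T(b)\exp(-a)$. Pairing both with $e$ and averaging gives

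$$\sum_{i,l}\pi_{il}\cosh\Delta_{il}=k^2. \tag{3.2}$$

The marginals of $\pi$ are $\|c_i\|^2$ and $\|f_l\|^2$. Hence $\|\phi(a)-\phi(b)\|^2=\sum\pi_{il}(\phi(a_i)-\phi(b_l))^2$ for every real function $\phi$. Now $\Delta^2\le2\cosh\Delta$. Also, since $\tau\ge2$, convexity of the exponential gives

$$\big(\exp(|\Delta|/\tau)-1\big)^2\le\frac4{\tau^2}\big(\exp(|\Delta|/2)-1\big)^2\le\frac8{\tau^2}\cosh\Delta.$$

With (3.2) and (3.1) we obtain

$$\|a-b\|\le\sqrt2\,k,\qquad \|v-\hat v\|\le3k\Lambda/\tau\le\lambda/50. \tag{3.3}$$

In particular $\hat\lambda_i\le2\Lambda$ for all $i$.

We also need that $a$ and $b$ nearly commute. Expanding the fourth powers and using the self-adjointness of $L_a$ and $L_b$, we find

$$\begin{aligned}\sum_{i,l}\pi_{il}\Delta_{il}^4-\|(a-b)^2\|^2&=4\langle a^2;b^2\rangle-4\|a\circ b\|^2\\&=4\langle b;(L_{a^2}-L_a^2)b\rangle=\sum_{i<j}(a_i-a_j)^2\|b_{ij}\|^2.\end{aligned}$$

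Since $\Delta^4\le24\cosh\Delta$, it follows that

$$\sum_{i<j}(a_i-a_j)^2\|b_{ij}\|^2\le25k^2. \tag{3.4}$$

*Step 2: differentiation along the fibre.* Keep $v$ fixed, and let a dot denote the derivative in the direction $\dot x=gh$. Since $ge=x$, we have $C:=g^{-1}\dot g=L_h+\omega$ for a skew-adjoint derivation $\omega$. Differentiating $\sigma=g^{-*}v$ gives

$$Mh=C^*v. \tag{3.5}$$

We have $\dot b=\theta b$ with $\theta=\dot\tau/\tau$. As $\|\dot x\|_x=\|h\|$, inequality (2.2) gives $|\theta|\le\|h\|$.

The derivative of $T(b)g$ is $\theta L_bT(a)+T(a)C$, and it is self-adjoint. With $y:=h-\theta b$, this means

$$T(a)\,\omega+\omega\,T(a)=L_yT(a)-T(a)L_y. \tag{3.6}$$

The right-hand side does not change if $y$ is replaced by $y+\theta a$. In an orthonormal eigenbasis of $T(a)$, each entry of $\omega$ is therefore the corresponding entry of $L_{y+\theta a}$ times a number in $[-1,1]$. Comparing Hilbert-Schmidt norms and using (3.3), we get $\|\omega\|\le\sqrt n\,\|h+\theta(a-b)\|\le3\sqrt n\,k\|h\|$. Hence

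$$\|C\|\le4\sqrt n\,k\,\|h\|. \tag{3.7}$$

*Step 3: the action of $\omega$ on $\hat v$.* The identity $\omega c_i=2c_i\circ\omega c_i$ shows that $\omega c_i\in\bigoplus_{j\ne i}E_{ij}$. Also $\sum_i\omega c_i=\omega e=0$. So there are elements $z_{ij}\in E_{ij}$ with

$$\omega\Big(\sum_i\alpha_ic_i\Big)=\sum_{i<j}(\alpha_i-\alpha_j)z_{ij}\qquad\text{for all real }\alpha_i.$$

Apply (3.6) to $e$, and write $p=\exp a=\sum p_ic_i$. This gives $\omega p=(L_p-T(a))y$, that is,

$$(p_i-p_j)z_{ij}=\tfrac12\big(\sqrt{p_i}-\sqrt{p_j}\big)^2y_{ij}.$$

Thus $z_{ij}=\frac12\tanh\big((a_i-a_j)/4\big)y_{ij}$ whenever $a_i\ne a_j$. Since $\hat\lambda_i$ is a decreasing function of $a_i$, we conclude that

$$-\omega\hat v=\sum_{i<j}\beta_{ij}y_{ij},\qquad \beta_{ij}:=\tfrac12|\hat\lambda_i-\hat\lambda_j|\tanh\frac{|a_i-a_j|}4.$$

*Step 4: conclusion.* Define $\hat M$ by $m_{ij}:=\frac12(\hat\lambda_i+\hat\lambda_j)+\beta_{ij}$. These numbers lie in the required range. By (3.5) and Step 3,

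$$Mh=h\circ\hat v-\omega\hat v+C^*(v-\hat v)=\hat Mh-\theta\sum_{i<j}\beta_{ij}b_{ij}+C^*(v-\hat v).$$

The mean value theorem gives $\beta_{ij}\le\Lambda|a_i-a_j|/\tau$. So by (3.4) the middle term has norm at most $5k\Lambda\|h\|/\tau$. By (3.3) and (3.7) the last term has norm at most $12\sqrt n\,k^2\Lambda\|h\|/\tau$. Now (3.1) yields $\|M-\hat M\|\le17\lambda/200\le\lambda/10$. □

*Proof of Theorem 3.3.* i) Square roots, logarithms, polar factors and the scaling point $w=P(x^{1/2})u^{-1/2}$ are analytic. Since $\Omega\in H$, we have $X^*X=P(x)$, $Xx^{-1}=e$ and $XK=K$, and $\gamma=\Omega u$ has the eigenvalues of $u$. Rescaling $x$ or $s$ leaves $\tau$ unchanged and multiplies $P(x^{1/2})T(\tau\ln u)$ by a positive number. It therefore leaves $\Omega$ unchanged, which proves homogeneity.

ii) Properties i) and ii) of Definition 2.2 follow from $\gamma=\Omega u$, $\Omega e=e$ and $\langle e;u\rangle=\langle x;s\rangle$. Both $\lambda(x,s)$ and $\lambda(\gamma(x,s))$ equal the least eigenvalue of $u$. In Lemma 3.5 we have

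$$0.98\,v\preceq\hat v\preceq1.02\,v,\qquad m_{ij}\ge0.98\,\lambda. \tag{3.8}$$

For $d=gh$ this gives $\langle d;\partial_x\sigma\,d\rangle=-\langle h;Mh\rangle\le-0.88\,\lambda\|h\|^2$. So Lemma 2.3 applies.

iii) The bound is invariant under rescaling of $v$, so it suffices to consider $t=0$. Differentiate $s(t)=\exp(t)\,\sigma(x(t),v)$, and put $h=g^{-1}\dot x$ and $l=g^*\dot s$. Then $Mh+l=v$ and $\langle h;l\rangle=0$. Hence

$$N^2:=\langle h;\hat Mh\rangle+\langle l;\hat M^{-1}l\rangle=\big\|\hat M^{-1/2}\big(\hat v+(v-\hat v)+(\hat M-M)h\big)\big\|^2.$$

Let $\delta=\langle e;v\rangle\ge\lambda$. Since $\hat Me=\hat v$, we have $\|\hat M^{-1/2}\hat v\|^2=\langle e;\hat v\rangle\le1.02\,\delta$. By Lemma 3.5 and (3.8),

$$N\le1.01\sqrt\delta+0.03\sqrt\delta+0.11\,N,$$

so $N^2\le1.4\,\delta$.

Finally, $\|\dot x\|_x^2=\|h\|^2\le\langle h;\hat Mh\rangle/(0.98\lambda)$. By (3.8), the operator $P(v^{-1/2})P(\hat v)P(v^{-1/2})=P\big(P(v^{-1/2})\hat v\big)$ has norm at most $1.02^2$. The operator $P(\hat v)$ acts on $E_{ij}$ as $\hat\lambda_i\hat\lambda_j\ge0.98\,\lambda\,m_{ij}$. Therefore

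$$\|\dot s\|_s^2=\langle l;P(v)^{-1}l\rangle\le\frac{1.02^2}{0.98\,\lambda}\langle l;\hat M^{-1}l\rangle.$$

Adding the two estimates proves iii). □

**Remark 3.6.** Theorem 3.3 makes the results of [7] unconditional for this field. Its target directions exist at every strictly feasible pair of every instance, and they coincide with the Nesterov-Todd directions on the central path ([7], Proposition 3.9).

A constant exponent would gain nothing over $\tau=0$. By Lemma 3.4, each fibre would then be the image under $(T(-b),T(b))$ of a fibre for $\tau=0$, and this transformation preserves $\langle d_x;d_s\rangle$. Informally, our growing exponent makes $g$ nearly triangular where the weights are separated, as in Chua's construction [2, 3], while keeping it analytic where they coalesce.

## 4 Cones that admit regular congruent fields

A square-root field satisfies $X^*e_V=F''(x)^{-1}\tilde x=x$. Suppose that it is congruent, and put $X_0=X(e,\tilde e)$. Then $X=X_0g^*$, where $g(x,s)\in\operatorname{Aut}(K)$ and $g(x,s)e=x$. This description does not mention a barrier, and it makes sense for any cone.

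**Definition 4.1.** A *congruent field* on a regular cone $K$ is a $\mathcal C^1$ map $g:K^\circ\times K^{\sharp\circ}\to\operatorname{Aut}(K)$ such that $g(x,s)^{-1}x$ is constant. Its target map is $\gamma(x,s)=g(x,s)^*s$. The field is *regular* for an instance if the derivative of $\gamma|_{\mathcal F^\circ(PD)}$ is nowhere singular.

Every homogeneous cone has congruent fields, given by generalized Cholesky factors. A non-symmetric example is the cone of positive semidefinite $3\times3$ matrices with $x_{21}=0$.

**Theorem 4.2.** *For a regular cone $K$ the following conditions are equivalent:*

*i) $K$ is symmetric,*

*ii) some real-analytic congruent field on $K$ is regular for every instance (1.1),*

*iii) every instance (1.1) over $K$ has a regular congruent field.*

We use the matrix form of Vinberg's structure theory [20].

**Proposition 4.3 (Ishi [10]).** *Up to linear isomorphism, every homogeneous regular cone has the following form. There are block sizes $n_1,\dots,n_r$ and spaces $\mathcal V_{lk}$ of $n_l\times n_k$ matrices, $l>k$. The space $E$ consists of the symmetric block matrices with scalar diagonal blocks and with $(l,k)$ block in $\mathcal V_{lk}$, and $K^\circ$ consists of its positive definite elements. The lower triangular block matrices $A$ with $A_{kk}=a_kI$, $a_k>0$, and $A_{lk}\in\mathcal V_{lk}$ form a group $\mathcal T$. This group acts simply transitively on $K^\circ$ by $\rho(A)x=AxA^T$.* □

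We also use some classical facts about regular cones ([5], Chapter I). Stabilizers of interior points are compact. The functional

$$U(x)=\ln\int_{K^\sharp}\exp(-\langle x;s\rangle)\,ds$$

has positive definite Hessian and satisfies $U(gx)=U(x)-\ln|\det g|$ for $g\in\operatorname{Aut}(K)$. The map $-U'$ is a bijection from $K^\circ$ to $K^{\sharp\circ}$. Consequently, if a group of automorphisms is transitive on $K^\circ$, its adjoint group is transitive on $K^{\sharp\circ}$.

*Proof of Theorem 4.2.* Theorem 3.3 gives i) ⇒ ii), with $g=X^*$, and ii) ⇒ iii) is trivial. Assume iii). A congruent field exists, so $K$ is homogeneous, and we take it in the form of Proposition 4.3. Let $e=I$, and let $e^\sharp\in K^{\sharp\circ}$ be the trace.

*Step 1: characters obstruct regularity.* Let $\chi:\operatorname{Aut}(K)\to(\mathbb R,+)$ be a continuous homomorphism. It vanishes on compact subgroups. Hence $\varphi(ge):=\chi(g)$ and $\psi(g^*e^\sharp):=\chi(g)$ define smooth functions on $K^\circ$ and $K^{\sharp\circ}$, and

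$$\varphi(gx)=\varphi(x)+\chi(g),\qquad \psi(g^*s)=\psi(s)+\chi(g). \tag{4.1}$$

The target map of *any* congruent field therefore satisfies

$$\psi(\gamma(x,s))=\varphi(x)+\psi(s)+\text{const}. \tag{4.2}$$

Suppose that $\psi'(e^\sharp)\ne0$. By (4.1), $\psi'$ then vanishes nowhere. We claim that

$$\langle\psi'(s);\varphi'(x)\rangle\ne0\qquad\text{for all }(x,s)\in K^\circ\times K^{\sharp\circ}. \tag{4.3}$$

If the pairing vanishes at $(x_0,s_0)$, consider the instance through this point with $L=\mathbb R\,\psi'(s_0)$. At $(x_0,s_0)$ the derivative of the right-hand side of (4.2) vanishes on $L\times L^\perp$. So $\gamma'$ maps $L\times L^\perp$ into the hyperplane annihilated by $\psi'(\gamma(x_0,s_0))$. No congruent field is then regular for this instance, contrary to iii). This proves (4.3).

*Step 2: evaluation of the obstruction.* Conjugation by diagonal elements of $\mathcal T$ brings any unipotent element arbitrarily close to $I$. Hence $\chi\circ\rho$ vanishes on unipotent elements, and

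$$\chi(\rho(A))=\sum_k\chi_k\ln a_k$$

for some real numbers $\chi_k$. Let $p\in E$ be block diagonal with blocks $p_kI$, where $p_k=\chi_k/(2n_k)$.

Differentiate the identities $\varphi(\rho(A)e)=\psi(\rho(A)^*e^\sharp)=\chi(\rho(A))$ at $A=I$ in a direction $C$. We get

$$\langle C+C^T;\varphi'(e)\rangle=\operatorname{tr}\big((C+C^T)\psi'(e^\sharp)\big)=\operatorname{tr}\big((C+C^T)p\big).$$

The matrices $C+C^T$ fill $E$, so $\varphi'(e)=\operatorname{tr}(p\,\cdot)$ and $\psi'(e^\sharp)=p$. At $x=\rho(A)^{-1}e$, equation (4.1) now gives

$$\langle\psi'(e^\sharp);\varphi'(x)\rangle=\operatorname{tr}(pApA^T)=\sum_{l\ge k}p_lp_k\|A_{lk}\|_F^2.$$

If $p\ne0$, this is positive at $A=I$. By (4.3) and connectedness it is then positive on all of $\mathcal T$. Letting one off-diagonal block of $A$ grow, we find that

$$\chi_l\chi_k\ge0\qquad\text{whenever }\mathcal V_{lk}\ne0. \tag{4.4}$$

If $p=0$, (4.4) holds trivially.

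*Step 3: the modular character vanishes on $\mathcal T$.* The character $\chi^0(g)=\ln|\det g|$ has coefficients $\chi^0_k>0$, because a diagonal $A$ multiplies the $(l,k)$ block by $a_la_k$. Applying (4.4) to $\chi-t\chi^0$ for all real $t$ shows that $\chi_l/\chi_l^0=\chi_k/\chi_k^0$ whenever $\mathcal V_{lk}\ne0$. So $\chi_k/\chi^0_k$ is constant on each connected component $J$ of the graph whose edges are these pairs $\{l,k\}$.

The components split $K$ into a direct sum of cones $K_J$. Let $\mathfrak g$ be the Lie algebra of $\operatorname{Aut}(K)$, and let $Y\in\mathfrak g$. If $x\in K$ and $s\in K^\sharp$ satisfy $\langle x;s\rangle=0$, then $\langle\exp(tY)x;s\rangle$ is minimal at $t=0$, so $\langle Yx;s\rangle=0$. Taking $x$ and $s$ from different summands shows that $Y$ preserves the span of each $K_J$. Hence the dilations of a single summand commute with $\mathfrak g$.

Now take $\chi(g)=\ln|\det\operatorname{Ad}g|$. It vanishes on these dilations, which means that $\sum_{k\in J}\chi_k=0$ for each $J$. The ratios $\chi_k/\chi_k^0$ are constant on $J$, so all $\chi_k$ vanish. Writing $\mathfrak t$ for the Lie algebra of $\rho(\mathcal T)$, we have shown that

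$$\operatorname{tr}(\operatorname{ad}_{\mathfrak g}D)=0\qquad\text{for all }D\in\mathfrak t. \tag{4.5}$$

*Step 4: self-duality.* That unimodularity forces self-duality goes back to Koszul [13] and Vinberg [21]. We include a short proof.

Give $E$ the inner product $U''(e)$. The Lie algebra $\mathfrak k$ of the stabilizer of $e$ then consists of skew-adjoint operators, and $\mathfrak g=\mathfrak k+\mathfrak t$ by transitivity. If $I+\xi=AA^T$, where $\xi$ has diagonal blocks $\xi_kI$, then $U(I+\xi)=U(e)-\sum_k\chi_k^0\ln a_k$ and

$$a_k^2=1+\xi_k-n_k^{-1}\sum_{j<k}\|\xi_{kj}\|_F^2+O(\|\xi\|^3).$$

Distinct blocks are therefore orthogonal, and the diagonal elements of $\mathfrak t$ are self-adjoint.

Let $D\in\mathfrak t$ come from a diagonal matrix whose $r$ diagonal scalars are strictly increasing. Decompose $\mathfrak g=\bigoplus_\alpha\mathfrak g_\alpha$ into the real eigenspaces of $\operatorname{ad}D$. The diagonal part of $\mathfrak t$ lies in $\mathfrak g_0$, and its strictly triangular part lies in $\bigoplus_{\alpha>0}\mathfrak g_\alpha$.

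Let $\alpha>0$ and $Y\in\mathfrak g_{-\alpha}$. Since $\mathfrak g=\mathfrak k+\mathfrak t$, the element $Y$ is the component $W_{-\alpha}$ of some $W\in\mathfrak k$. Taking adjoints reverses the eigenvalues of $\operatorname{ad}D$, and $W^*=-W$. Hence $Y^*=-W_\alpha\in\mathfrak g_\alpha$. Thus $\mathfrak g_{-\alpha}^*\subset\mathfrak g_\alpha$. By (4.5),

$$\sum_{\alpha>0}\alpha\,(\dim\mathfrak g_\alpha-\dim\mathfrak g_{-\alpha})=0,$$

so all these inclusions are equalities. It follows that $\mathfrak t^*\subset\mathfrak g$, and hence that $\mathfrak g^*=\mathfrak g$.

The identity component $G$ of $\operatorname{Aut}(K)$ is therefore self-adjoint. The inner product identifies $e$ with $U''(e)e=-U'(e)\in K^{\sharp\circ}$. Under this identification $K^{\sharp\circ}=G^*e=Ge=K^\circ$, so $K$ is symmetric. □

## 5 Weighted analytic centers for arbitrary cones

By Theorem 4.2, a universal target map on a non-symmetric cone cannot come from a congruent field. We now transport $s$ from $x$ to $e$ nonlinearly. The starting point is the familiar observation that a redundant inequality moves the analytic center. Indeed, if $s=\mu\tilde x+c$ with $0\ne c\in K^\sharp$, then $-s$ is the gradient at $x$ of $\mu F$ plus a logarithmic barrier term for the inequality $\langle\,\cdot\,;c\rangle\ge0$. The difficulty is to choose such a splitting smoothly, with no smoothness assumption on $\partial K^\sharp$, and without losing (2.3).

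Let $K$ be any regular cone, let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, and fix $0<\eta\le\frac18$. For $x\in K^\circ$ and $c\in K^{\sharp\circ}$ define

$$r(x):=\tilde x-\eta\frac{\tilde e}{\langle x;\tilde e\rangle},\qquad f(c):=F_\sharp(c)+\nu\ln\frac{\langle e;c\rangle}{\nu}-F_\sharp(\tilde e).$$

Then $\langle x;r(x)\rangle=\nu-\eta$, and $(1-\eta)\tilde x\preceq r(x)\preceq\tilde x$ by (2.1). The function $f$ is invariant under rescaling of $c$, it vanishes at $\tilde e$, and

$$0\le f(c)\le\nu\ln\frac{\langle\tilde c;\tilde e\rangle\langle e;c\rangle}{\nu^2}. \tag{5.1}$$

For the lower bound, scale $c$ so that $\langle e;c\rangle=\nu$ and use the gradient inequality for $F_\sharp$ at $\tilde e$. For the upper bound, scale $c$ so that $\langle\tilde c;\tilde e\rangle=\nu$ and use it at $c$. Taking $c=\tilde x$ in (5.1) shows that $\kappa(x)\ge\nu^2=\kappa(e)$.

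**Lemma 5.1.** *Let $x\in K^\circ$, $s\in K^{\sharp\circ}$ and $0<\varepsilon<\eta/(2\nu\kappa(x))$. There is a unique splitting*

$$s=\mu\,r(x)+c,\qquad \mu>0,\quad c\in K^{\sharp\circ},\quad \langle x;c\rangle=\mu\big(\eta+\varepsilon f(c)\big). \tag{5.2}$$

*The function $\mu=\mu(x,s,\varepsilon)$ is as smooth as $F'$. Moreover,*

*i) $(1-\eta)\mu\le\lambda(x,s)\le(1+2\eta)\mu$,*

*ii) if $x=e$, then $0\le-\varepsilon\,\partial\mu/\partial\varepsilon\le\sqrt\varepsilon\,\mu$.*

*Proof.* Write $\kappa=\kappa(x)$. The point $c_\alpha=\alpha s-r(x)$ lies in $K^{\sharp\circ}$ exactly for $\alpha$ in an interval $(\alpha_0,\infty)$ with $\alpha_0>0$. Through $\alpha=1/\mu$, the splittings correspond to the zeros of

$$\zeta(\alpha):=\langle x;c_\alpha\rangle-\eta-\varepsilon f(c_\alpha).$$

As $\alpha\to\infty$ we have $f(c_\alpha)\to f(s)$, so $\zeta\to\infty$. As $\alpha\downarrow\alpha_0$, either $c_\alpha\to0$, or $c_\alpha$ tends to a non-zero boundary point and $f(c_\alpha)\to\infty$. In both cases $\zeta$ becomes negative. Hence a zero exists.

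At a zero, $t:=\langle x;c_\alpha\rangle\ge\eta$. By (2.1), $\langle e;s\rangle\le\langle e;\tilde x\rangle\langle x;s\rangle$ and $t\le\langle x;\tilde e\rangle\langle e;c_\alpha\rangle$. Thus $\langle e;s\rangle/\langle e;c_\alpha\rangle\le\kappa\langle x;s\rangle/\eta$, and

$$\zeta'(\alpha)=\langle x;s\rangle+\varepsilon\langle\tilde c_\alpha;s\rangle-\varepsilon\nu\frac{\langle e;s\rangle}{\langle e;c_\alpha\rangle}\ge\tfrac12\langle x;s\rangle+\varepsilon\langle\tilde c_\alpha;s\rangle>0. \tag{5.3}$$

So the zero is unique, and the implicit function theorem gives the smoothness.

i) The lower bound follows from $s\succeq\mu r(x)$. For the upper bound, suppose that $s\succeq(1+\beta)\mu\tilde x$ with $\beta>2\eta$. Then $c_\alpha\succeq\beta\tilde x$, and so $t\ge\beta\nu>2\eta$. By (2.1) we also have $\tilde e\preceq\langle x;\tilde e\rangle c_\alpha/\beta$ and $\langle e;c_\alpha\rangle\le\langle e;\tilde x\rangle t$. Hence (5.1) gives

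$$f(c_\alpha)\le\nu\ln\frac{\kappa t}{\nu\beta}\le\frac{\kappa t}\beta.$$

Thus $\varepsilon f(c_\alpha)\le t/2$, and $t=\eta+\varepsilon f(c_\alpha)$ implies $t\le2\eta$. This is a contradiction.

ii) Let $x=e$ and write $f=f(c_\alpha)$. We have $\alpha s\succeq c_\alpha$ and $\alpha s\succeq r(e)\succeq\tilde e/2$. By (5.3), (5.1) and the arithmetic-geometric mean inequality,

$$\alpha\zeta'(\alpha)\ge\frac t2+\frac{\varepsilon\nu^2}{2t}\exp(f/\nu)\ge\nu\sqrt\varepsilon\,\exp\big(f/(2\nu)\big)\ge\sqrt\varepsilon\,f.$$

Implicit differentiation gives $-(\varepsilon/\mu)\,\partial\mu/\partial\varepsilon=\varepsilon f/(\alpha\zeta'(\alpha))$, which therefore lies in $[0,\sqrt\varepsilon]$. □

As in Section 3, we let the parameter of the construction depend on the point.

**Definition 5.2.** Put

$$\varepsilon(x):=\Big(\frac{\eta}{32\,\kappa(x)}\Big)^2.$$

Given $(x,s)$, take the splitting (5.2) with $\varepsilon=\varepsilon(x)$, and define

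$$\gamma(x,s):=\mu\,r(e)+\frac{\langle x;c\rangle}{\langle e;c\rangle}\,c.$$

For $v\in K^{\sharp\circ}$ let

$$\mu_v:=\min\Big\{\frac{\lambda(v)}{1-\eta/\nu},\ \frac{\langle e;v\rangle}\nu\Big\}.$$

For $0<\mu\le\mu_v$ let $q:=v-\mu r(e)$, and define the *weighted barriers*

$$F_{v,\mu}(x):=\mu F(x)+\mu\eta\ln\langle x;\tilde e\rangle-\langle e;q\rangle\ln\langle x;q\rangle,\qquad \Phi_v:=\frac2{\lambda(v)}F_{v,\mu_v}.$$

These are well defined, because $q\in K^\sharp$ and $\langle e;q\rangle\ge\eta\mu>0$. Since $\lambda(v)\le\langle e;v\rangle/\nu$, we also have $\lambda(v)\le\mu_v\le\frac87\lambda(v)$.

**Theorem 5.3.** *Let $F\in\mathcal C^k$, $k\ge3$, be a logarithmically homogeneous self-concordant barrier for a regular cone $K$, and let $0<\eta\le\frac18$. Then*

*i) $\gamma$ is a universal target map of class $\mathcal C^{k-1}$, and it is real-analytic if $F$ is,*

*ii) $(1+4\eta)^{-1}\lambda(x,s)\le\lambda(\gamma(x,s))\le(1+4\eta)\,\lambda(x,s)$,*

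*iii) for each $v\in K^{\sharp\circ}$, $\Phi_v$ is a logarithmically homogeneous self-concordant barrier for $K$ with parameter $2\langle e;v\rangle/\lambda(v)$,*

*iv) for every instance (1.1) and every $t>0$, the primal part of the weighted analytic center of $tv$ has Newton decrement at most $4\eta/7$ for the problem*

$$\min\Big\{\frac{2}{t\lambda(v)}\langle x;s_0\rangle+\Phi_v(x):x\in L+x_0\Big\}. \tag{5.4}$$

*Proof.* Since $\kappa(x)\ge\kappa(e)\ge\nu$, Lemma 5.1 applies with $\varepsilon=\varepsilon(x)$ both at $x$ and at $e$. The function $f$ is invariant under rescaling. Hence the formula that defines $v=\gamma(x,s)$ is itself the splitting (5.2) of $v$ at $e$, with the same $\mu$ and $\varepsilon$. Part ii) now follows from Lemma 5.1 i), because $(1+2\eta)/(1-\eta)\le1+4\eta$.

i) The construction can be reversed by exchanging the roles of $x$ and $e$ in the two splittings. So $\gamma(x,\cdot)$ is a bijection, with inverse

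$$\sigma(x,v)=\mu\,r(x)+\frac{\langle e;q\rangle}{\langle x;q\rangle}\,q=-F_{v,\mu}'(x),\qquad \mu=\mu(e,v,\varepsilon(x)),\quad q=v-\mu r(e). \tag{5.5}$$

Here $\mu\le\mu_v$, because $q\in K^{\sharp\circ}$ and $\langle e;v\rangle=\mu(\nu+\varepsilon f(q))$. Both $\gamma$ and $\sigma$ have the stated smoothness.

Homogeneity follows from the uniqueness of the splitting. For the duality gap we have $\langle e;\gamma\rangle=\mu(\nu-\eta)+\langle x;c\rangle=\langle x;s\rangle$. The splitting of $s=\mu\tilde x$ has $c=\mu\eta\tilde e/\langle x;\tilde e\rangle$, so $\gamma(x,\mu\tilde x)=\mu\tilde e$. The converse holds because $\gamma(x,\cdot)$ is injective.

By Lemma 2.3 it remains to prove (2.3). Write $\kappa=\kappa(x)$. For $d\in E$ put

$$\xi_1=\frac{\langle d;\tilde e\rangle}{\langle x;\tilde e\rangle},\qquad \xi_2=\frac{\langle d;q\rangle}{\langle x;q\rangle}.$$

By (2.1), both are at most $\|d\|_x$ in absolute value. Hence for every $0<\mu\le\mu_v$,

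$$F_{v,\mu}''(x)[d,d]=\mu\|d\|_x^2-\mu\eta\,\xi_1^2+\langle e;q\rangle\xi_2^2\ \ge\ (1-\eta)\mu\|d\|_x^2+\langle e;q\rangle\xi_2^2. \tag{5.6}$$

Next,

$$-\partial_\mu F_{v,\mu}'(x)=r(x)-(\nu-\eta)\frac q{\langle x;q\rangle}-\frac{\langle e;q\rangle}{\langle x;q\rangle}r(e)+\frac{\langle e;q\rangle\langle x;r(e)\rangle}{\langle x;q\rangle^2}\,q.$$

Up to sign, each of the four terms lies in $K^\sharp$, so its norm is at most its pairing with $x$. The first two pairings equal $\nu-\eta$. The last two are at most $\kappa$, because $\langle e;q\rangle\le\langle e;\tilde x\rangle\langle x;q\rangle$ and $r(e)\preceq\tilde e$. Therefore

$$\|\partial_\mu F_{v,\mu}'(x)\|_x\le4\kappa. \tag{5.7}$$

By (2.2), the derivative of $\ln\varepsilon(x)$ in the direction $d$ is at most $4\|d\|_x$ in absolute value. By Lemma 5.1 ii), the derivative of $\mu$ in (5.5) is then at most $4\sqrt{\varepsilon(x)}\,\mu\|d\|_x=\eta\mu\|d\|_x/(8\kappa)$ in absolute value. Combining this with (5.6) and (5.7), we get

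$$\langle d;\partial_x\sigma(x,v)d\rangle\le-(1-\eta)\mu\|d\|_x^2+\tfrac12\eta\mu\|d\|_x^2<0\qquad(d\ne0).$$

iii) Let $\Psi=F_{v,\mu_v}/\mu_v$ and $\beta=\langle e;q\rangle/\mu_v$. Self-concordance of $F$ and (5.6) give

$$|\Psi'''(x)[d,d,d]|\le2\|d\|_x\big((1+\eta)\|d\|_x^2+\beta\xi_2^2\big)\le\frac{2(1+\eta)}{(1-\eta)^{3/2}}\,\Psi''(x)[d,d]^{3/2}.$$

For $\eta\le\frac18$ we have $(1+\eta)^2/(1-\eta)^3\le2$. So $\alpha\Psi$ is self-concordant for every $\alpha\ge2$, and in particular $\Phi_v$ is.

The functional $F_{v,\mu_v}$ is logarithmically homogeneous of degree $\mu_v(\nu-\eta)+\langle e;q\rangle=\langle e;v\rangle$. On the base $\{x\in K^\circ:\langle x;\tilde e\rangle=1\}$ it is at least $\mu_vF$ minus a constant. Hence it is a barrier for $K$.

iv) By Lemma 5.1 ii), $\mu(e,v,\varepsilon)$ increases to a limit $\bar\mu\le\mu_v$ as $\varepsilon\downarrow0$. If $\bar\mu<\lambda(v)/(1-\eta/\nu)$, then $q$ tends to an interior point and $\varepsilon f(q)\to0$, so $\bar\mu=\langle e;v\rangle/\nu$. In either case $\bar\mu=\mu_v$.

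Integrating Lemma 5.1 ii) over $(0,\varepsilon]$ gives $\mu_v-\mu(e,v,\varepsilon)\le2\sqrt\varepsilon\,\mu_v$. With (5.5) and (5.7) it follows that, for every $x\in K^\circ$,

$$\|\sigma(x,v)+F_{v,\mu_v}'(x)\|_x\le8\kappa\sqrt{\varepsilon(x)}\,\mu_v=\tfrac14\eta\mu_v\le\tfrac27\eta\,\lambda(v).$$

Let $(x,s)$ be the weighted analytic center of $tv$. Then $s=t\sigma(x,v)$ and $s-s_0\in L^\perp$. So on $L$, the gradient of the objective in (5.4) agrees with

$$\frac2{\lambda(v)}\big(\sigma(x,v)+F'_{v,\mu_v}(x)\big).$$

By (5.6), $\Phi_v''(x)[d,d]\ge\|d\|_x^2$. The Newton decrement is therefore at most $4\eta/7$. □

**Corollary 5.4.** *Every regular cone has a real-analytic universal target map. For any map $\gamma$ of Theorem 5.3, every strictly feasible pair $(x,s)$ of an instance lies on exactly one weighted path. Started at $x$, the short-step method for (5.4) with $v=\gamma(x,s)$ stays within bounded local distance of the primal part of this path. It reduces $t$ from $1$ to $\epsilon\le\frac12$ in*

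$$O\Big(\sqrt{\langle x;s\rangle/\lambda(x,s)}\;\ln(1/\epsilon)\Big)$$

*Newton steps, with an absolute implied constant.*

*Proof.* The universal barrier of [17] is real-analytic, which gives the first claim. The second is Definition 2.2 iii). By Theorem 5.3 iv), the primal part of the weighted path, including its starting point, has Newton decrement at most $1/14$ for (5.4). The standard short-step analysis [17] keeps the decrement of the iterates below a small absolute constant. Both the iterates and the weighted centers thus lie within bounded local distance of the minimizers of (5.4). For a barrier of parameter $\vartheta$, that analysis gives $O(\sqrt\vartheta\ln(1/\epsilon))$ steps. By Theorem 5.3 ii) and iii), $\vartheta\le3\langle x;s\rangle/\lambda(x,s)$. □

On the central path the bound is $O(\sqrt\nu\ln(1/\epsilon))$. For the orthant, the quantity under the square root is the usual weighted-path parameter $\sum_ix_is_i/\min_ix_is_i$.
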